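# Preference Learning with Response Time: Breaking the Massart Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Response times are known to make reward estimation more sample-efficient when rewards are large and correctly modeled. We show that they also change what can be learned in polynomial time, even when all reward differences are at most one. We assume that the direction of preference is linear in the features, and leave its strength and the query distribution arbitrary. With choices alone, this is the problem of learning halfspaces under Massart noise, where a small constant regret is already computationally hard.

With response times from the EZ diffusion model, we reach regret $\varepsilon$ in time $2^{O(1/\sqrt\varepsilon)}$ times a fixed polynomial in the problem size. If preference strengths are at least $\gamma$, we reach error $\varepsilon$ in time $\varepsilon^{-O(1/\sqrt\gamma)}$ times such a polynomial. Both exponents have the optimal order for statistical query algorithms. The main tool is an exact identity: one timed choice unbiasedly simulates any number of repeated choices.

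More generally, we characterize all symmetric forms of feedback that permit polynomial statistical query learning. No fixed number of repeated choices suffices, and neither does a numerical rating with Gaussian noise. A timed choice does, even after independent noise of any known law is added to the time.

## 1 Introduction

Reward models for generative systems are usually trained on binary comparisons. The reliability of a comparison depends on how much is at stake. An annotator rarely errs between a good response and a bad one, and answers almost at random between two similar ones. The stakes vary with the prompt and the person, and they may be much harder to model than the direction of preference.

Response time carries information about these stakes. Li et al. [LZR+24] use it in linear bandits. Sawarni, Sarmasarkar and Syrgkanis [SSS25] use it with passively collected data. They show that it reduces the dependence of the estimation error on the reward magnitude from exponential to polynomial. Echenique, Fallah and Jordan [EFJ25] obtain fast rates from a quadratic loss with no nuisance function.

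These guarantees leave two questions. First, they require the model class to contain the numerical reward, although a decision needs only its sign. Second, the advantage they establish needs large rewards. For reward differences in $[-1,1]$, timing a choice less than doubles its Fisher information. Can response time then do anything that a few more labels cannot?

We show that it can. When only the sign is modeled, the choices are labels with an unknown, query-dependent error rate. This is Massart noise. For halfspaces under Massart noise, approaching the optimal error is hard for statistical query algorithms [DK22, NT22], and for all algorithms under subexponential hardness of Learning with Errors [DKMR22]. Response time removes this obstacle.

Our approach rests on a family of weights on the response time. With them, any polynomial in the choice probability can be estimated without bias from a single comparison. A polynomial of degree $k$ costs $2^{O(k)}$ in variance, so logarithmic degree is affordable. We choose a polynomial that is bounded where a candidate model is right and very negative where it is wrong.

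**Our Contributions:**

- We show that one timed choice simulates $k$ independent choices at cost $2^{O(k)}$ (Theorem 2). We also give an unbiased estimator of the noiseless preference.
- For *linear* preferences, we give a proper, distribution-free algorithm with the running times stated in the abstract (Theorem 4).
- For *general* preference classes, we show that every noiseless statistical query algorithm can be run on timed choices. The cost is polynomial whenever strengths are bounded below by a constant (Corollary 5).
- We show that a scalar linear program determines which forms of feedback allow efficient learning (Theorem 6). This gives the table below, and shows that our exponents cannot be improved (Corollary 8).

| Feedback | Statistical query complexity of error $\varepsilon$, strengths in $[\gamma,1]$ |
|---|---|
| Any fixed number of choices | Superpolynomial in the dimension, at a constant $\varepsilon$ |
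| Reward difference plus Gaussian noise | Superpolynomial in $1/\varepsilon$ |
| One choice and its response time | $\varepsilon^{-\Theta(1/\sqrt\gamma)}$, up to a fixed polynomial in the problem size |

**Other Related Work.** Unbiased estimation after sequential stopping goes back to [GMS46], and [Fer83] treats the drift of a stopped Brownian motion. The closest use in preference learning is [EFHJ26], where response-time pseudo-outcomes recover the average preference of a population. Section 6 of [EFJ25] applies the perceptron to threshold models of choice. To our knowledge, no computational separation between timed and untimed choices was known.

For a constant flip rate, noise can be removed from statistical queries and from losses [Kea98, NDRT13], and Cohen [Coh97] learns halfspaces by an ellipsoid method. Under Massart noise, efficient algorithms reach the *largest* flip rate rather than the optimal error [DGT19, CKMY20]. We borrow their leaky loss, and the inverse-margin weighting found in [CKST24].

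One-sided polynomial approximation is used for reliable learning in [KT14]. The particular polynomial we use is that of amplitude amplification [BHMT02]. Our hard instance is a discrete version of those in [DK22, NT22], where the single-choice case of the table's first row was proved.

## 2 Notations and Preliminaries

**Preference-Learning Setup.** A query is a pair of responses, described by their feature difference $X\in\mathbb R^d\setminus\{0\}$. Its reward difference $R$ is not observed. The pairs $(X,R)$ are i.i.d. from an unknown distribution. This includes the case $R=r_o(X)$ of [SSS25], and also lets $R$ depend on the annotator. For a decision rule $h$ with values $\pm1$, define
$$\mathrm{Reg}(h)=\mathbb E\big[|R|\,\mathbf 1\{h(X)R<0\}\big],\qquad \mathrm{err}(h)=\mathbb P\big(h(X)R<0\big).$$
The first quantity is the per-query regret reported in [SSS25].

**Assumption 1 (Linear preferences).** There is a unit vector $\theta_o$ such that $R\langle\theta_o,X\rangle\ge 2^{-b}|R|\,\|X\|$ almost surely, where $b\ge1$.

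Our bounds are polynomial in $b$, so the geometric margin may be exponentially small. Suppose the features are $B$-bit integers and some halfspace strictly separates $\{R>0\}$ from $\{R<0\}$. Then Cramer's rule gives the assumption with $b=O(d(B+\log d))$. For example, the reward may be a linear score passed through a different unknown increasing function for every prompt and annotator.

**EZ diffusion model.** Given $(X,R)$ with $R=r$, a Brownian motion with drift $r$ starts at zero and first leaves $(-a,a)$ at time $T$. The side of exit is the choice $Y\in\{\pm1\}$. We take $a=1$ and no non-decision time; Appendix A treats unknown values.

Let $f$ be the density of $T$ when $r=0$. It is classical that
$$\int_0^\infty e^{-st}f(t)\,dt=\operatorname{sech}\sqrt{2s}=\prod_{j\ge0}\frac{\lambda_j}{\lambda_j+s},\qquad \lambda_j=\frac{(2j+1)^2\pi^2}{8},\tag{1}$$
for $\operatorname{Re}s>-\lambda_0$. By Girsanov's theorem, $(Y,T)$ has density
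$$\tfrac12 f(t)\,e^{ry-r^2t/2}.\tag{2}$$
Thus, given the drift, $Y$ and $T$ are independent and $\mathbb E_rY=\tanh r$.

**Additional Notations.** We write $\mathrm{Ch}_k$ for the Chebyshev polynomial of degree $k$, and $\|\cdot\|_1$ for the total variation norm of a signed measure. A *statistical query* (SQ) of tolerance $\tau$ returns, within $\tau$, the mean of a chosen $[-1,1]$-valued function of one observation. The *complexity* of an SQ algorithm is the larger of its number of queries and $1/\tau$. Running times count arithmetic operations on real numbers, including elementary functions.

**Preference-Only Learning.** A choice disagrees with $\operatorname{sign}R$ with probability $(1+e^{2|R|})^{-1}$. Hence
$$\mathbb P(h(X)\ne Y)=\mathrm{OPT}+\mathbb E\big[|\tanh R|\,\mathbf 1\{h(X)R<0\}\big],\tag{3}$$
where $\mathrm{OPT}$ is the Bayes error. If $|R|\le1$, minimizing the empirical error over halfspaces gives regret $\varepsilon$ from $O(d/\varepsilon^2)$ choices. The difficulty with choices is therefore computational.

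## 3 Incorporating Response Time

The losses of [SSS25, EFJ25] compute weighted least-squares projections of $R$, and a projection need not preserve signs. For example, let $R\equiv1$, and let $X$ equal $(1,0)$, $(0,1)$, $(1,-2)$ with probabilities in the ratio $10:10:1$. The vector $(3,1)$ has zero regret. Both projections predict $-1/3$ on the third query. We need more from the response time than its mean.

### 3.1 Simulating Repeated Choices

Let $f^{*n}$ be the $n$-fold convolution of $f$, and define
$$\varphi_j(t)=\frac{f^{*(j+1)}(t)}{f(t)},\qquad j\ge0 .$$
These weights can be evaluated efficiently (Appendix B.2).

**Lemma 1.** For every $r\in\mathbb R$ and $j\ge0$,
$$\mathbb E_r\varphi_j(T)=\operatorname{sech}^jr,\qquad 0\le\varphi_j(t)\le\frac{(\pi t/2)^j}{j!},\qquad \mathbb E_r\varphi_j(T)^2\le9^j .$$

*Proof.* By (1) and (2),
$$\mathbb E_r\varphi_j(T)=\cosh r\int f^{*(j+1)}(t)e^{-r^2t/2}dt=\operatorname{sech}^jr .$$

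The bounds are trivial for $j=0$, so let $j\ge1$. By (1), at drift zero $T$ is an exponential variable of rate $\lambda_0$ plus an independent variable $V$. So the function
$$F(t):=e^{\lambda_0t}f(t)=\lambda_0\,\mathbb E\big[e^{\lambda_0V}\mathbf 1\{V\le t\}\big]$$
is positive and nondecreasing on $(0,\infty)$. Its limit is $\lambda_0\prod_{i\ge1}(1-(2i+1)^{-2})^{-1}=\pi/2$. Therefore
$$\varphi_j(t)=\int_0^tF^{*j}(s)\frac{F(t-s)}{F(t)}\,ds\le\int_0^tF^{*j}(s)\,ds\le\frac{(\pi t/2)^j}{j!}.$$

A nonzero drift tilts the law of $T$ by a decreasing function. Hence $\mathbb E_rT^{2j}\le\mathbb E_0T^{2j}\le\frac\pi2(2j)!\,\lambda_0^{-2j-1}$. It follows that
$$\mathbb E_r\varphi_j(T)^2\le\frac4\pi\Big(\frac4\pi\Big)^{2j}\binom{2j}{j}\le\frac4\pi\Big(\frac8\pi\Big)^{2j}\le9^j.\qquad\square$$

Every polynomial has a unique expansion $P(y)=\sum_j(a_j+b_jy)(1-y^2)^j$. We associate with it the statistic
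$$Z_P(Y,T)=\sum_j(a_j+b_jY)\,\varphi_{2j}(T).$$

**Theorem 2 (Replication).** If $P$ has degree at most $k$, then for every $r\in\mathbb R$,
$$\mathbb E_rZ_P=P(\tanh r),\qquad (\mathbb E_rZ_P^2)^{1/2}\le3\cdot7^k\max_{[-1,1]}|P| .$$

*Proof.* The identity follows from Lemma 1, the independence of $Y$ and $T$, and $\operatorname{sech}^2=1-\tanh^2$.

By Lemma 1, the $L_2$ norm of $Z_P$ is at most $\|P\|_*:=\sum_j(|a_j|+|b_j|)9^j$. Writing $y^2=1-(1-y^2)$ gives $\|y^n(1-y^2)^j\|_*\le10^{n/2}9^j$. Since
$$\mathrm{Ch}_n(y)=\sum_j(-1)^j\binom n{2j}y^{n-2j}(1-y^2)^j,$$
we get $\|\mathrm{Ch}_n\|_*\le(\sqrt{10}+3)^n\le7^n$. Each Chebyshev coefficient of $P$ has modulus at most $2\max|P|$. Summing over $n\le k$ gives $\|P\|_*\le3\cdot7^k\max|P|$. $\square$

The mean of any $[-1,1]$-valued function of $k$ independent choices at drift $r$ is $P(\tanh r)$, for a polynomial $P$ of degree at most $k$ bounded by one. In this sense one timed choice simulates $k$ choices.

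Lemma 1 and the binomial series for $(1-\operatorname{sech}^2r)^{-1/2}$ also give an exact denoising identity:
$$\mathbb E_r\Big[Y\sum_{j\ge0}\binom{2j}j4^{-j}\varphi_{2j}(T)\Big]=\operatorname{sign}r\qquad\text{for all }r\ne0 .$$
Our algorithms use polynomials instead, in order to control the variance.

### 3.2 A One-Sided Loss for Preference Learning

We describe the method for general feedback. A *channel* is a family of laws $K_r$, dominated by a $\sigma$-finite measure. Given $(X,R)$, the feedback $W$ has law $K_R$. All our channels are *symmetric*: a known map $W\mapsto\bar W$ sends $K_r$ to $K_{-r}$. For timed choices, $W=(Y,T)$ and $\bar W=(-Y,T)$.

Fix a symmetric set of possible drifts. A statistic $Z(W)$ with mean $A(r)=\mathbb E_rZ$ is *one-sided* if, on that set,
$$0\le A(r)\le1\ \text{ for }r\ge0,\qquad A(r)\le0\ \text{ for }r\le0 .$$
Its *gain* is $G(r)=-A(-|r|)\ge0$. We write $Z^+=Z(W)$ and $Z^-=Z(\bar W)$.

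For timed choices we take $Z=Z_{P_k}$, where $P_k(y)=\frac12\big(1-\mathrm{Ch}_k(1-2y)\big)$. For $0\le y\le1$,
$$P_k(y)=\sin^2(k\arcsin\sqrt y),\qquad P_k(-y)=-\sinh^2(k\operatorname{arcsinh}\sqrt y).$$
So $Z_{P_k}$ is one-sided on $\mathbb R$, with gain
$$G_k(r)=\sinh^2\!\big(k\operatorname{arcsinh}\sqrt{|\tanh r|}\big).$$

The associated loss is $\mathbb E[-|\langle w,X\rangle|Z^{\sigma}]$, where $\sigma=\operatorname{sign}\langle w,X\rangle$. Its slope is at most one on a correct decision and equals $G_k(R)$ on a mistake. The algorithm below cuts an ellipsoid along a reweighted gradient of this loss. It uses additional cuts for queries near the decision boundary.

> **Meta-Algorithm 1: Learn linear preferences from a one-sided statistic**
>
> **Input:** a one-sided $Z$, and $M\ge1$ with $\mathbb E_rZ^2\le M^2$ for all possible $r$.
>
> Set $\alpha=1/(32Md^2)$. Start from the ball of radius $2$ about the origin, and repeat:
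>
> 1. Write the current ellipsoid as $\{w+Bz:\|z\|\le1\}$. Put
> $$u=\frac{B^\top X}{\|B^\top X\|},\quad m=\frac{\langle w,X\rangle}{\|B^\top X\|},\quad\sigma=\operatorname{sign}m,\quad U=\{|m|\le\alpha\}.$$
> 2. Estimate each of the following within Euclidean error $\eta=1/(16d^2)$:
> $$D=-\mathbb E[\mathbf 1_{U^c}Z^\sigma],\qquad v_0=\mathbb E[\mathbf 1_{U^c}Z^\sigma u/m],$$
> $$v_{j,\pm}=\mathbb E\big[\mathbf 1_U\big((1\pm u_j)Z^+-(1\mp u_j)Z^-\big)u\big],\qquad j=1,\dots,d.$$
> 3. If $\hat D>1/2$, set $g=\hat v_0$. Otherwise let $g$ be any $\hat v_{j,\pm}$ of norm at least $1/(2d)$. If there is none, return $\hat h=\operatorname{sign}\langle w,\cdot\rangle$, with ties broken arbitrarily.
> 4. Replace the ellipsoid by the smaller one in (7), which contains its part $\{\langle g,z\rangle\ge-\|g\|/(4d)\}$.

## 4 Polynomial-Time Guarantees for Linear Preferences

**Proposition 3.** Under Assumption 1, Meta-Algorithm 1 stops after $O(d^2b)$ rounds, and
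$$\mathbb E\big[G(R)\,\mathbf 1\{\hat h(X)R<0\}\big]\le3 .\tag{4}$$
With probability $1-\delta$, all its estimates can be obtained from $\mathrm{poly}(d,b,M)\log(2/\delta)$ samples. They can also be obtained from $\mathrm{poly}(d,b)$ statistical queries of tolerance $1/\mathrm{poly}(d,M)$.

The proof is in Appendix B.1. Combining it with Theorem 2 gives our main upper bound.

**Theorem 4.** Suppose Assumption 1 holds, and let $0<\varepsilon\le1/2$. From timed choices one can compute, with probability $1-\delta$, a halfspace $\hat h$ with either of the following guarantees.

1. If $|R|\le S$, then $\mathrm{Reg}(\hat h)\le\varepsilon$, in time
$$\mathrm{poly}(d,b,S)\cdot2^{O(1/\sqrt\varepsilon)}\cdot\log(2/\delta).$$
2. For any given $0<\gamma\le1$, $\mathbb P(\hat h(X)R<0,\ |R|\ge\gamma)\le\varepsilon$, in time
$$\mathrm{poly}(d,b)\cdot\varepsilon^{-O(1/\sqrt\gamma)}\cdot\log(2/\delta).$$

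The same bounds hold for the sample size and the SQ complexity.

*Proof.* On $[-1,1]$ we have $|P_k|\le\mathrm{Ch}_k(3)\le6^k$. By Theorem 2, we may apply Proposition 3 to $Z_{P_k}$ with $M=3\cdot42^k$. The cost is $\mathrm{poly}(d,b)\,2^{O(k)}\log(2/\delta)$.

Concavity of $\tanh$ and $\operatorname{arcsinh}$ on $[0,1]$ gives $\operatorname{arcsinh}\sqrt{\tanh\gamma}\ge\frac34\sqrt\gamma$. Together with convexity of $\sinh$, this yields
$$G_k(r)\ge k^2|\tanh r|\ \text{ for all }r,\qquad G_k(r)\ge\sinh^2\!\big(\tfrac34k\sqrt\gamma\big)\ \text{ for }|r|\ge\gamma.\tag{5}$$
Part 2 follows from (4) with $k=O(\log(1/\varepsilon)/\sqrt\gamma)$.

For part 1, split according to whether $|R|\le1$, in which case $|R|\le2|\tanh R|$. Then (4) and (5) give
$$\mathrm{Reg}(\hat h)\le\frac6{k^2}+\frac{3S}{\sinh^2(3k/4)} .$$
Take $k=O(1/\sqrt\varepsilon+\log(1+S))$. $\square$

If $|R|\ge\gamma$ for a constant $\gamma$, the choices have Massart noise. By (3), Theorem 4 then achieves error $\mathrm{OPT}+\varepsilon$ in time $\mathrm{poly}(d,b,1/\varepsilon)$. Part 1 needs no lower bound on $|R|$.

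## 5 Guarantees for General Classes and General Feedback

### 5.1 General Preference Classes

Kearns [Kea98] showed that SQ algorithms tolerate a constant flip rate. With response times, they tolerate flip rates that depend arbitrarily on the query.

**Corollary 5.** Suppose $\operatorname{sign}R=h_o(X)$ and $|R|\ge\gamma$, where $h_o$ is any function and $0<\gamma\le1$. Consider an algorithm that makes $q$ statistical queries of tolerance $\tau\le1/2$ about the noiseless pair $(X,h_o(X))$. With probability $1-\delta$, it can be simulated from $q\,\tau^{-O(1/\gamma)}\log(2q/\delta)$ timed choices.

*Proof.* By [GSLW19, Lemma 25], there is an efficiently computable polynomial $P$ of degree $O(\log(1/\tau)/\gamma)$ that is bounded by one on $[-1,1]$ and is within $\tau/2$ of $\operatorname{sign}y$ for $\tanh\gamma\le|y|\le1$.

Write a query as $F_0(x)+yF_1(x)$ with $|F_0|,|F_1|\le1$. Replace $y$ by $Z_P(Y,T)$. By Theorem 2, the bias is at most $\tau/2$ and the variance is $\tau^{-O(1/\gamma)}$. Estimate the mean within $\tau/2$ by a median of means on fresh samples. $\square$

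### 5.2 Which Feedback Allows Efficient Learning?

Fix a channel $K$ and a nonempty set $\Gamma\subset(0,\infty)$ of possible strengths. Define
$$\Lambda(\varepsilon)=\inf\Big\{\|Z\|_\infty:\ 0\le\mathbb E_rZ\le1\ \text{ and }\ \mathbb E_{-r}Z\le-1/\varepsilon\ \text{ for all }r\in\Gamma\Big\},$$
with $\inf\emptyset=\infty$. This linear program involves only the scalar drift. It nevertheless governs the problem in high dimension.

**Theorem 6 (Characterization).** Consider distributions that satisfy Assumption 1 and have $|R|\in\Gamma$. Let $0<\varepsilon\le1$.

1. Error $3\varepsilon$ is achievable with SQ complexity $\mathrm{poly}(d,b,\Lambda(\varepsilon))$.
2. For each odd $\ell\ge5$ there are $d=2^{O(\sqrt\ell\log\ell)}$ and $b=O(\ell^{3/2})$ with the following property. Any SQ algorithm that achieves error $\varepsilon/4$ with probability $1/2$ has complexity at least $\frac14\min\{\Lambda(\varepsilon),2^\ell\}$. The algorithm may output any decision rule.

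Consequently, SQ complexity $\mathrm{poly}(d,b,1/\varepsilon)$ is achievable if and only if $\Lambda(\varepsilon)\le\mathrm{poly}(1/\varepsilon)$.

**Proposition 7.** Let $\Gamma=[\gamma,1]$ with $0<\gamma\le1/2$, and let $0<\varepsilon\le1/10$.

1. If $W$ consists of $k$ independent untimed choices, then $\Lambda(\varepsilon)=\infty$ for $\varepsilon<\frac13e^{-6k\sqrt\gamma}$.
2. If $W$ is $r$ plus Gaussian noise of fixed positive variance, and $\gamma$ is fixed, then $\Lambda(\varepsilon)\ge\varepsilon^{-\Omega(\log\log(1/\varepsilon))}$ as $\varepsilon\to0$.
3. If $W=(Y,T+N)$, where $N$ is independent noise with any known law, then
$$\tfrac1{102}(3\varepsilon)^{-1/(15\sqrt\gamma)}\le\Lambda(\varepsilon)\le\varepsilon^{-C/\sqrt\gamma}.$$
The constant $C$ depends only on the law of $N$, and $N=0$ is allowed.

Both results are proved in Appendix C.

**Corollary 8 (Separations and optimality).** The following hold for SQ algorithms, even when $|R|\le1$.

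1. With $k$ untimed choices per query and $|R|\ge1/2$, regret below a constant $e^{-O(k)}$ requires complexity $d^{\Omega(\log d/(\log\log d)^2)}$.
2. With Gaussian ratings and $|R|\ge1/2$, regret $\varepsilon$ cannot be achieved with complexity $\mathrm{poly}(d,b,1/\varepsilon)$.
3. With timed choices, regret $\varepsilon$ cannot be achieved with complexity $\mathrm{poly}(d,b)\,2^{o(1/\sqrt\varepsilon)}$. For each $\gamma\le1/2$, error $\varepsilon$ under $|R|\ge\gamma$ cannot be achieved with complexity $\mathrm{poly}(d,b)\,\varepsilon^{-1/(16\sqrt\gamma)}$.

*Proof.* When $|R|\ge\gamma$, we have $\mathrm{Reg}\ge\gamma\cdot\mathrm{err}$. Parts 1 and 2 therefore follow from Theorem 6 and Proposition 7.

For part 3, let $\Lambda_0$ be the lower bound in Proposition 7(3), and choose $\ell$ with $2^\ell\asymp\Lambda_0$. Then $d$ and $b$ are $\Lambda_0^{o(1)}$ as $\Lambda_0\to\infty$, while the complexity is $\Omega(\Lambda_0)$. For the regret claim, apply this to $\Lambda(1/10)$ with $\gamma=40\varepsilon$. For the error claim, apply it to $\Lambda(4\varepsilon)$ and let $\varepsilon\to0$. $\square$

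A timed choice is thus more useful to an SQ algorithm than a direct Gaussian measurement of the reward. The reason is visible in the proof. The mean of a bounded function of a Gaussian rating is an entire function of $r$. The exponential tail of $T$ allows poles at $r=\pm i\pi/2$, and so allows much sharper transitions at the same cost.

## 6 Conclusion and Future Work

Response time gives a computational advantage in a regime where it adds only a constant factor of Fisher information. To obtain it, one needs a model for the direction of preference but none for its strength. Several questions remain.

**Hardness beyond statistical queries.** Our lower bounds are for SQ algorithms. It would be useful to extend the cryptographic hardness of [DKMR22] to ratings and to timed choices. Our hard instances also let the pair of responses depend on a prompt. We make no hardness claim for two independent draws from a single pool.

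**Misspecified timing.** We allow an unknown common barrier and delay, or a random delay of known law. We do not treat barriers that vary adversarially across queries.

**Practical estimators.** We have not optimized the constants, and we report no experiments. Whether the one-sided loss with small $k$ helps on recorded response times is open.

## Appendix A. Unknown Barrier $a$ and Non-Decision Time $t_{\mathrm{nd}}$

Suppose we observe $t_{\mathrm{nd}}+T$, where $a\in[1/H,H]$ and $t_{\mathrm{nd}}\in[0,H]$ are common to all samples and unknown. By Brownian scaling, $\tilde T=T/a^2$ is a unit-barrier time with drift $aR$.

**Corollary 9.** Suppose Assumption 1 holds and $|R|\le S$. With probability $0.9$, one can find a halfspace with $\mathbb P(\hat h(X)\neq Y)\le\mathrm{OPT}+\varepsilon$ in time $\mathrm{poly}(d,b,S,H)\,2^{O(1/\sqrt\varepsilon)}$. If $|aR|$ is at least a fixed positive constant, time $\mathrm{poly}(d,b,S,H,1/\varepsilon)$ suffices.

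*Proof.* Normalizing the observed time by a guess of $(a,t_{\mathrm{nd}})$ produces $(1+c_1)\tilde T+c_2$ for some constants $c_1,c_2$.

Given $R$, equations (1) and (2) show that $\tilde T=E+V$. Here $E$ is exponential with rate $\rho=\lambda_0+a^2R^2/2$, and $V\ge0$ is independent with $\mathbb EV\le1$. Scaling $E$ by $1+c_1$ moves its law by at most $|c_1|$ in total variation distance. Shifting $E$ by $c$ moves it by at most $\rho|c|$. Conditioning on $V$, the guess therefore changes the law of one sample by at most $|c_1|+\rho(|c_1|+|c_2|)$.

If the parameters were known, (3)–(5) would give error $\mathrm{OPT}+\varepsilon/2$ with probability $0.98$, within the stated time. Let $n$ be the sample size of that run. A grid of mesh $1/\mathrm{poly}(n,S,H)$ contains a guess that changes the law of all $n$ samples by at most $0.01$.

Run the algorithm at every grid point, aborting runs that are undefined or exceed the time bound. Return the output with the least error on held-out choices. By Hoeffding's inequality, polynomially many held-out choices make this selection lose at most $\varepsilon/2$ with probability $0.98$. $\square$

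## Appendix B. Proofs for Linear Preferences

### B.1 Proof of Proposition 3

Let $\Theta$ be the ball of radius $2^{-b}$ about $\theta_o$. Every $\theta\in\Theta$ satisfies $R\langle\theta,X\rangle\ge0$ almost surely. We show by induction that the ellipsoid always contains $\Theta$.

Write $\theta\in\Theta$ as $w+Bz$ with $\|z\|\le1$. Then $\langle\theta,X\rangle$ is a positive multiple of $m+\langle z,u\rangle$. Since $Z$ is one-sided,
$$A(R)\,(m+\langle z,u\rangle)\ge0,\qquad -A(-R)\,(m+\langle z,u\rangle)\ge0 .\tag{6}$$
Also $\mathbb E[Z^\pm\mid X,R]=A(\pm R)$ and $|A|\le M$.

**The cuts retain $\Theta$.** On $U^c$, (6) gives $A(\sigma R)(1+\langle z,u\rangle/m)\ge0$. Taking expectations, $\langle v_0,z\rangle\ge D$. So if $\hat D>1/2$, then $\langle\hat v_0,z\rangle\ge1/2-2\eta>0$. In particular $\hat v_0\ne0$, and the cut is valid.

On $U$, combine the two inequalities in (6) with the nonnegative weights $1\pm u_j$ and $1\mp u_j$. Since $|m|\le\alpha$ there, $\langle v_{j,\pm},z\rangle\ge-2M\alpha$. So if $\|\hat v_{j,\pm}\|\ge1/(2d)$, then
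$$\langle\hat v_{j,\pm},z\rangle\ge-2M\alpha-\eta=-\frac1{8d^2}\ge-\frac{\|\hat v_{j,\pm}\|}{4d}.$$

**The volume decreases.** Rotate the coordinates so that $z_1=\langle g,z\rangle/\|g\|$. Put $\beta=1/(4d)$ and $s=1/(2d)$. Every point of the unit ball with $z_1\ge-\beta$ lies in the ellipsoid
$$\|z\|^2+s(z_1-1)(z_1+\beta)\le1.\tag{7}$$
Completing the square shows that its squared volume, relative to the unit ball, is at most
$$\frac{(1+s\beta+s^2/4)^d}{1+s}\le e^{3s/8-3s/4}=e^{-3/(16d)} .$$
The volume never falls below that of $\Theta$. Hence there are at most $8d^2(b+1)$ cuts.

**The output is accurate.** At termination, $D\le1$ and $\|v_{j,\pm}\|\le1/d$ for all $j$. The quantity $-A(\sigma R)$ equals $G(R)$ when $\sigma R<0$, and is at least $-1$ otherwise. Therefore
$$\mathbb E\big[\mathbf 1_{U^c}G(R)\mathbf 1\{\sigma R<0\}\big]\le1+\mathbb P(U^c).$$
For the region $U$, we use $\sum_ju_j^2=1$ and $A(R)+A(-R)=A(|R|)-G(R)$. These give
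$$2\ge\sum_j(v_{j,-}-v_{j,+})_j=-2\,\mathbb E\big[\mathbf 1_U(A(R)+A(-R))\big]\ge2\,\mathbb E[\mathbf 1_UG(R)]-2\,\mathbb P(U).$$
Thus $\mathbb E[\mathbf 1_UG(R)]\le1+\mathbb P(U)$. Adding the two bounds proves (4).

**Estimation.** Each round needs $O(d^2)$ scalar means to accuracy $\eta'=\eta/\sqrt d$. Each variable has second moment at most $L^2$, where $L=M/\alpha$. Medians of means on fresh samples give the stated sample size. Clipping a variable at $\pm2L^2/\eta'$ changes its mean by at most $\eta'/2$. After rescaling, this gives the SQ implementation. $\square$

### B.2 Evaluating the Weights

Expand $\operatorname{sech}^nz$ in powers of $e^{-z}$ and invert the Laplace transform term by term. This gives
$$f^{*n}(t)=2^n\sum_{i\ge0}(-1)^i\binom{n+i-1}{i}h_{n+2i}(t),\qquad h_c(t)=\frac{c\,e^{-c^2/(2t)}}{\sqrt{2\pi t^3}}.$$
After division by $h_1(t)$, the $i$-th term has modulus at most $2^{2n+i}(n+2i)e^{-2i^2/t}$.

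The ratio $f/h_1$ is positive and continuous, and tends to $1$ as $t\to0$. Since $e^{\lambda_0t}f(t)$ is nondecreasing, the ratio is at least a constant times $e^{-\lambda_0t}$. Also $\varphi_j(t)\le e^{\pi t/2}$ by Lemma 1. So $O(j+t+\log(1/\xi))$ terms determine $\varphi_j(t)$ within $\xi\le 1/2$.

Finally, setting $Z=0$ when $T>t_*$ changes $Z$ by at most $2Me^{-\lambda_0t_*/2}$ in $L_1$. Meta-Algorithm 1 uses only approximate means, so both errors are absorbed in Step 2 at polynomial cost.

## Appendix C. Proofs for General Feedback

For a measure $\mu$ on drifts, write $K_\mu=\int K_r\,\mu(dr)$, and let $|\mu|$ be its mass.

### C.1 The Dual Program

The next lemma says that when $\Lambda$ is large, a mixture containing negative drifts can be imitated by positive drifts alone.

**Lemma 10.** Let $1\le M<\Lambda(\varepsilon)$ and $p=\varepsilon/2$. There are finitely supported probability measures $\mu,\mu'$ on $\Gamma$ and $\nu$ on $-\Gamma$ such that
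$$\|K_\mu-(1-p)K_{\mu'}-pK_\nu\|_1\le1/M .$$

*Proof.* No $Z$ in the ball $\|Z\|_\infty\le M$ satisfies all the constraints defining $\Lambda$. The ball is weak-$*$ compact, so finitely many constraints are already inconsistent on it.

Finite-dimensional separation then gives finitely supported nonnegative measures $\mu_1,\mu_2$ on $\Gamma$ and $\mu_3$ on $-\Gamma$ such that
$$\int A\,d\mu_1+\int(1-A)\,d\mu_2+\int(-1/\varepsilon-A)\,d\mu_3<0$$
for every $Z$ in the ball. Maximizing over $Z$,
$$M\|K_{\mu_1}-K_{\mu_2}-K_{\mu_3}\|_1+|\mu_2|<|\mu_3|/\varepsilon .$$

Rescale so that $|\mu_3|=p$. Then $|\mu_2|<1/2$, and the norm is below $1/(2M)$. Add the same point mass on $\Gamma$ to $\mu_1$ and $\mu_2$ so that $|\mu_2|=1-p$. Now $|\mu_1|$ is within $1/(2M)$ of one. Normalizing $\mu_1$ therefore costs at most a further $1/(2M)$. $\square$

### C.2 Proof of Theorem 6

Part 1 is Proposition 3, applied to a bounded one-sided statistic with gain at least $1/\varepsilon$. We prove part 2. As in [NT22], we hide two nearly coincident lattices and merge them in the tails.

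**Step 1: a family of halfspaces.** Put $Q=4^\ell$ and $L=\lceil\sqrt\ell\rceil$. Let $\mathsf U$ be the uniform law of $x\in\{\pm1,\pm3,\dots,\pm(Q-1)\}^{64\ell}$. Each coordinate is uniform over the $Q$ odd residues modulo $2Q$.

For a set $I$ of $\ell$ coordinates, let $s=\sum_{i\in I}x_i$, which is odd. With $j$ ranging over the integers, define
$$\mathcal P=\{s=2Qj+1,\ |j|\le L\},\quad\mathcal N=\{s=2Qj-1,\ |j|\le L\},\quad\mathcal T=\{s=2Qj+1,\ |j|>L\}.$$
Let $g_+=Q\mathbf 1_{\mathcal P\cup\mathcal T}$ and $g_-=Q\mathbf 1_{\mathcal N\cup\mathcal T}$. The first is a probability density with respect to $\mathsf U$. So is the second, because $x\mapsto-x$ exchanges $\mathcal P$ and $\mathcal N$. Call the two laws $D_+$ and $D_-$. They agree on $\mathcal T$.

Under $D_+$ the coordinates are uniform and pairwise independent, so $\mathbb Es^2\le\ell Q^2/3$. On $\mathcal T$ we have $|s|\ge2QL$. Hence $D_\pm(\mathcal T)\le1/12$.

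The polynomial
$$2\prod_{|j|\le L}(s-2Qj+1)^2-1$$
equals $-1$ on $\mathcal N$ and is at least $1$ on $\mathcal P\cup\mathcal T$. Let $X$ list all monomials in $x$ of degree at most $4L+2$. The polynomial is then a linear function of $X$, and $d=2^{O(\sqrt\ell\log\ell)}$. Its coefficient vector and $X$ both have norm $2^{O(\ell^{3/2})}$. So the margin is at least $2^{-b}$ with $b=O(\ell^{3/2})$.

**Step 2: the set $I$ is hidden.** We claim that for each $g\in\{g_+,g_-\}$ and each fixed function $|F|\le1$,
$$|\mathbb E_{\mathsf U}[Fg]-\mathbb E_{\mathsf U}F|\le2^{1-\ell}\quad\text{for all but at most }16^\ell\text{ sets }I.\tag{8}$$

For $i\in I$, let $E_i$ denote averaging over $x_i$. As $x_i$ varies, $s$ runs through $Q$ consecutive odd integers. Exactly one of them has the form $2Qj+1$, so $E_ig_+=1$.

Unless this value is the smallest in the range, the range also contains $2Qj-1$. Exactly one of these two values then lies in $\mathcal N\cup\mathcal T$, and $E_ig_-=1$. The exceptional event has probability $1/Q$, and on it $E_ig_-\in[0,2]$. Thus $\|E_ig-1\|_{L_1(\mathsf U)}\le1/Q$ for both densities.

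Put $\psi_I=\prod_{i\in I}(\mathrm{Id}-E_i)(g-1)$. Expanding the product gives
$$\|g-1-\psi_I\|_{L_1(\mathsf U)}\le2^\ell/Q=2^{-\ell}.$$
The product is an orthogonal projection, so $\|\psi_I\|_{L_2(\mathsf U)}^2\le Q$. For $I\ne I'$, averaging over a coordinate in $I\setminus I'$ shows that $\psi_I$ and $\psi_{I'}$ are orthogonal. As in [Szö09], Bessel's inequality gives $\sum_I\langle F,\psi_I\rangle^2\le Q$. So at most $Q4^\ell=16^\ell$ sets have $|\langle F,\psi_I\rangle|>2^{-\ell}$. This proves (8).

**Step 3: the drifts.** Suppose an algorithm has complexity $q$ with $1\le q<\frac14\min\{\Lambda(\varepsilon),2^\ell\}$. Apply Lemma 10 with $M=2q$. For each $I$, let $(x,R)$ have the law
$$(1-p)\,D_+|_{\mathcal P}\otimes\mu'\;+\;p\,D_-|_{\mathcal N}\otimes\nu\;+\;D_+|_{\mathcal T}\otimes\mu .$$
This is a probability law with $|R|\in\Gamma$. The drift is negative exactly on $\mathcal N$, so Assumption 1 holds by Step 1.

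By Lemma 10, the law of $(x,W)$ is within $1/M$, in the norm $\|\cdot\|_1$, of
$$(1-p)\,D_+\otimes K_{\mu'}+p\,D_-\otimes K_\nu .$$
Define the null law as $\mathsf U\otimes\big((1-p)K_{\mu'}+pK_\nu\big)$. It does not depend on $I$.

Given a query, average it over $W\sim K_{\mu'}$ and apply (8) with $g_+$. Then average it over $W\sim K_\nu$ and apply (8) with $g_-$. For all but $2\cdot16^\ell$ sets $I$, the null answer is within $1/M+2^{1-\ell}\le1/q$ of the true mean. It is therefore a valid answer.

**Step 4: the error.** Fix the algorithm's randomness and run it on the null answers. Let $h$ be its output. Apply (8) also to $\mathbf 1\{h=1\}$, with both densities. In total, at most $2(q+1)16^\ell\le4\cdot32^\ell$ sets are exceptional. There are $\binom{64\ell}{\ell}\ge64^\ell$ sets, so this is at most a $1/8$ fraction.

For every other $I$, all the answers are valid. Since $p\le1/2$,
$$\mathrm{err}(h)\ge p\big[D_+(h=-1)+D_-(h=1)-D_-(\mathcal T)\big]\ge p\big[1-2^{2-\ell}-\tfrac1{12}\big]>\frac\varepsilon4 .$$
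Let the oracle give the null answer whenever that answer is valid. Averaging over the algorithm's randomness, there is a set $I$ on which it fails with probability at least $7/8$. This proves part 2.

**The equivalence.** One direction is part 1. For the other, suppose complexity $(db/\varepsilon)^{c}$ is achievable. Choose $\ell$ with $2^\ell\asymp\varepsilon^{-4c}$. For small $\varepsilon$, the instance has $d,b\le1/\varepsilon$, so error $\varepsilon/4$ costs $O(\varepsilon^{-3c})=o(2^\ell)$. Part 2 then forces $\Lambda(\varepsilon)=O(\varepsilon^{-3c})$. Since $\Lambda$ is nonincreasing, the bound extends to all $\varepsilon\le1$. $\square$

### C.3 Proof of Proposition 7

**A common lower bound.** Let $t(r)$ be either $r$ or $\tanh r$. Suppose that on $[-1,1]$, $K_r$ is within $e_k$ in $\|\cdot\|_1$ of a polynomial of degree at most $k$ in $t(r)$, with signed measures as coefficients. We claim that
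$$\varepsilon<\tfrac13e^{-6k\sqrt\gamma}\quad\Longrightarrow\quad\Lambda(\varepsilon)\ge1/e_k .\tag{9}$$

Let $Z$ be feasible with $\|Z\|_\infty e_k\le1$. Its mean $A$ is within $1$ of a polynomial of degree at most $k$ in $t(r)$. That polynomial is bounded by $2$ on $[t(\gamma),t(1)]$. By the extremal property of Chebyshev polynomials, its modulus at $t(-\gamma)$ is at most
$$2\,\mathrm{Ch}_k\Big(1+\frac{4t(\gamma)}{t(1)-t(\gamma)}\Big)\le2\,\mathrm{Ch}_k(1+14\gamma)\le2e^{6k\sqrt\gamma}.$$
Here we used $t(1)-t(1/2)>2/7$ and $\operatorname{arccosh}(1+y)\le\sqrt{2y}$. Hence $1/\varepsilon\le|A(-\gamma)|\le3e^{6k\sqrt\gamma}$, which proves (9).

**Repeated choices.** The law of $k$ choices is a polynomial of degree $k$ in $\tanh r$. So $e_k=0$, and part 1 follows.

**Gaussian ratings.** Let the variance be $\varsigma^2$. The density extends to complex $r$, with $L_1$ norm $e^{(\operatorname{Im}r)^2/(2\varsigma^2)}$. For $k\ge4$, Cauchy's estimate on $|r|=\sqrt k$ gives $e_k\le e^{k/(2\varsigma^2)}k^{-k/2}$. Apply (9) with $k\asymp\log(1/\varepsilon)$ to obtain part 2.

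**Timed choices: lower bound.** Averaging a statistic over $N$ does not increase its supremum norm, so we may take $N=0$. For complex $|r|\le3/2$, equations (1) and (2) give
$$\|K_r\|_1\le\frac{\cosh(3/2)}{\cos(3/2)}<34.$$
Cauchy's estimate yields $e_k\le68(2/3)^k$. Now apply (9) with the largest admissible $k$, which is at least $\log(1/(3\varepsilon))/(6\sqrt\gamma)-1$. Since $\log(3/2)/6>1/15$, the lower bound in part 3 follows.

**Timed choices: upper bound.** Let $1\le M<\Lambda(\varepsilon)$. With the measures of Lemma 10, set $\chi=\mu-(1-p)\mu'-p\nu$. Then $\|\chi\|_1\le2$ and $\|K_\chi\|_1\le1/M$. For $y=\pm1$, define
$$H_y(s)=\int e^{yr}\operatorname{sech}\sqrt{r^2+2s}\ \chi(dr).$$

For imaginary $s$, the integral of $\mathbf 1\{Y=y\}e^{-s(T+N)}$ under $K_\chi$ equals $\frac12H_y(s)\,\mathbb Ee^{-sN}$. On a short imaginary segment about zero, depending only on the law of $N$, we have $|\mathbb Ee^{-sN}|\ge1/2$. On that segment, $|H_y|\le4/M$.

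The integrand defining $H_y$ is meromorphic in $s$, with simple poles at $-\lambda_j-r^2/2$. Since $|r|\le1$, $H_y$ is analytic and bounded by an absolute constant on the annulus
$$\tfrac13<|s+\lambda_0+\tfrac14|<5 .$$
The annulus contains the segment. The two-constants theorem therefore gives $|H_y|\le C_1M^{-\omega}$ on the circle $|s+\lambda_0+\frac14|=\frac12$. Here $C_1$ and $\omega>0$ depend only on the segment.

This circle encloses only the poles with $j=0$, at which $\operatorname{sech}\sqrt{r^2+2s}$ has residue $\pi/2$. On the closed disc that it bounds, $|2(s+\lambda_0)|\le3/2<\pi^2/4$. So $\operatorname{sech}\sqrt{-2(s+\lambda_0)}$ is analytic there. By the residue theorem, for every $n\ge1$,
$$\frac1{2\pi i}\oint\operatorname{sech}^n\!\sqrt{-2(s+\lambda_0)}\;H_y(s)\,ds=\frac\pi2\int e^{yr}\operatorname{sech}^nr\ \chi(dr).$$
The integral on the right thus has modulus at most $C_2^nM^{-\omega}$.

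The expansion in Section 3.1 gives
$$P_k(\tanh r)=\sum_{2j\le k}(a_j\cosh r+b_j\sinh r)\operatorname{sech}^{2j+1}r,$$
and the proof of Theorem 2 gives $\sum_j(|a_j|+|b_j|)\le3\cdot42^k$. Hence, for $k\ge1$,
$$\Big|\int P_k(\tanh r)\,\chi(dr)\Big|\le C_3^kM^{-\omega}.$$

By (5), we can choose $k=O(\log(1/\varepsilon)/\sqrt\gamma)$ so that $G_k\ge4/\varepsilon$ on $\Gamma$. The integral is then at least $-1+4p/\varepsilon=1$. So $M\le C_3^{k/\omega}$. This holds for every $M$ with $1\le M<\Lambda(\varepsilon)$, and therefore $\Lambda(\varepsilon)\le\varepsilon^{-C/\sqrt\gamma}$. $\square$
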